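\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Sharp bounds on the coverage error of\\ order-preserving confidence limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If one parameter of interest never exceeds another, their upper confidence limits should be in the same order. Limits based on the signed likelihood ratio statistic obey this rule. The higher-order limits of Pinheiro, Ferrari and Medeiros may break it when there is a nuisance parameter. We show that the conflict is unavoidable. In a regular model, for two parameters that touch quadratically along a curve, ordered limits lying within $O(n^{-1/2})$ of their targets have one-sided coverage error at least of order $n^{-1/2}$. Sharper results hold in a normal model with $p$ nuisance parameters and quadratic parameters of interest with curvature at most $K$. For the worst family of $N$ such parameters, the best error of ordered limits lying within a bounded number of standard errors has exact order $K\{p\min(p,\log N)/n\}^{1/2}$, as long as this is small. For the whole class, if $Kp=o(n^{1/2})$, the unmodified likelihood limits are asymptotically minimax among efficient ordered limits, with the exact constant.
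\end{abstract}

\section{Introduction}\label{sec:intro}

A fitted model is seldom used to report a single quantity, and the reported quantities are often related by inequalities. A variance is at most the second moment, a geometric mean is at most the arithmetic mean, and the sum of some squared effects is at most the sum of all of them. A table that gives the smaller quantity the larger upper confidence limit is hard to defend: it rules out a statement while retaining a stronger one.

Limits from the signed likelihood ratio statistic $r$ never do this, but their one-sided coverage error is typically of order $n^{-1/2}$. Corrections that reduce the error go back to \citet{Bartlett} and include the statistic $r^*$ of \citet{BN}. \citet{PFM} obtain quantile bias reduced (QBR) limits by subtracting a Cornish--Fisher quantile from the score. They prove an $O(n^{-3/2})$ error in one-parameter models, extend the construction to the profile score, and show that the limits are equivariant under interest-respecting reparameterizations. Equivariance means that an identity between two parameters of interest passes to their limits. We ask whether their method, or any other, can be improved so that inequalities pass to the limits as well.

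For tests of nested hypotheses this requirement is the coherence of \citet{Gabriel}; see \citet{IE} and \citet{BP} for later work. \citet{Schervish} showed that the usual $p$-values for interval hypotheses violate it. \citet{PW99,PW03} argued, through examples, that reducing the bias of likelihood ratio tests can lead to illogical conclusions. These are the closest antecedents of our question, but we know of no earlier rate for the accuracy that coherence permits. The effect of curvature on $r$ was identified by \citet{Efron} and \citet{ET}; see \citet{DKY} and \citet{TR} for the size of nuisance parameter adjustments. The impossibility results of \citet{HP} and \citet{Bei} concern a parameter that is nondifferentiable or has zero gradient. Here every parameter is regular on its own. The obstruction is akin to the absence of nonnegative unbiased estimators of variance components \citep{LaMotte}.

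This paper gives four results. First, two suitably tangent parameters already rule out an error of $o(n^{-1/2})$ in a general regular model, if the limits are ordered and lie within $O(n^{-1/2})$ of their targets. Second, for quadratic parameters in a normal model, we find the minimax order of the error jointly in the sample size, the number of nuisance parameters and the number of parameters reported. Third, when the whole quadratic class is reported and its curvature effect tends to zero, no efficient ordered method improves on the leading constant of $r$. Fourth, in the same model with fixed dimension, ordered limits can be third-order accurate if they may lie about $(2\log n)^{1/2}$ standard errors from their targets, and this distance is optimal.

Section~\ref{sec:order} contains the definitions and an example. Section~\ref{sec:two} treats two parameters of interest, and Section~\ref{sec:many} treats finite families. Section~\ref{sec:all} concerns the whole class, and Section~\ref{sec:conclusion} gives concluding remarks. The proofs are in four appendices.

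\section{Order-preserving limits}\label{sec:order}

Consider a model with parameter $\theta$ and log-likelihood function $\ell(\theta)$. Fix a confidence level $\gamma\in(0,1)$. Let $\Phi$ and $\varphi$ be the standard normal distribution and density functions, and let $u=\Phi^{-1}(\gamma)$.

Let $\Psi$ be a family of real functions of $\theta$. A \emph{system of limits} assigns an upper confidence limit $L_\psi$ to each $\psi\in\Psi$. The limits are arbitrary statistics, and they may share an auxiliary randomization. The coverage error is
\[
\eps=\sup_{\psi\in\Psi}\ \sup_\theta\ \bigl|P_\theta\{\psi(\theta)\le L_\psi\}-\gamma\bigr|.
\]
The system is \emph{ordered} if $L_\psi\le L_{\psi'}$ whenever $\psi(\theta)\le\psi'(\theta)$ for all $\theta$. Lower limits need no separate treatment, since $\gamma$ is arbitrary.

The \emph{likelihood limit}, obtained from $r$, is the supremum of $\psi$ over the region $\{\theta:2[\ell(\widehat\theta)-\ell(\theta)]\le u^2\}$ if $u\ge0$, and the infimum if $u<0$. The region does not depend on $\psi$, so these limits are ordered.

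\paragraph{Remark 1.} If $\theta$ is scalar and the members of $\Psi$ are increasing, equivariance gives $L_\psi=\psi(L_\theta)$. Hence QBR limits are ordered when there is no nuisance parameter.

\paragraph{Example 1.} {\it Reversal of QBR limits.} Let $y_1,\ldots,y_n$ be independent $N_{p+1}(\theta,I)$ vectors, with $\theta=(\tau,\lambda)$ and $\lambda\in\mathbb R^p$. Take $\psi_0=\tau$ and $\psi_1=\tau+K|\lambda|^2/2$, with $K>0$ and $p$ fixed. The QBR limit for $\psi_0$ is $L_0=\widehat\tau+u/\sqrt n$.

For $\psi=\psi_1$ the score is $ne$, where $e=\widehat\tau-\psi+K|\lambda|^2/2$, and the constrained estimate satisfies $\widehat\lambda_\psi=\widehat\lambda/(1+Ke)$. The cumulants in \citet[Sect.~3]{PFM} are
\[
\kappa_{1\psi}=Kp/2+O(|\lambda|^2),\qquad \kappa_{2\psi}=n/(1+K^2|\lambda|^2),\qquad \kappa_{3\psi}=\kappa_{4\psi}=0.
\]
The modified score equation is $ne=\kappa_{1\psi}-u\sqrt{\kappa_{2\psi}}$. When the true $\lambda$ is zero, its root near the maximum likelihood estimate satisfies
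\[
L_1-L_0=\frac{K}{2n}\bigl(n|\widehat\lambda|^2-p\bigr)+O_p(n^{-3/2}).
\]
Thus $L_1<L_0$ with limiting probability $P(\chi^2_p<p)$, which is $0.68$ for $p=1$.

\section{Two parameters of interest}\label{sec:two}

Suppose that the model contains a submodel indexed by $\theta=(\tau,\lambda)$ in a disc $\mathcal U\subset\mathbb R^2$ centered at the origin. Assume that $\ell$ is twice continuously differentiable on $\mathcal U$ and that, for a constant $M\ge1$ and uniformly in $\theta\in\mathcal U$,
\begin{equation}\label{regular}
\E_\theta\Bigl|\frac{\partial\ell(\theta)}{\partial\tau}\Bigr|\le M\sqrt n,\qquad
P_\theta\Bigl(\sup_{\mathcal U}\|\nabla^2\ell\|>Mn\Bigr)=o(n^{-1/2}).
\end{equation}
Here $\|\cdot\|$ is the operator norm. The first condition holds if the Fisher information is $O(n)$. By Chebyshev's inequality, the second holds for independent observations if the suprema of the individual Hessians have uniformly bounded second moments. The observations need not be identically distributed.

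Suppose also that, after a common constant is subtracted, the two parameters of interest satisfy
\begin{equation}\label{touch}
\psi_0=\tau,\qquad \lambda^2/M\le\psi_1-\psi_0\le M\lambda^2\qquad\text{on }\mathcal U.
\end{equation}
They agree along the curve $\lambda=0$ and separate quadratically away from it.

\paragraph{Theorem 1.} {\it Assume (\ref{regular}) and (\ref{touch}). Let $L_0$ and $L_1$ be limits for $\psi_0$ and $\psi_1$ with coverage error $\eps$ on $\mathcal U$, and suppose that, for a constant $B$,
\begin{equation}\label{near}
P_\theta\bigl(|L_1-\psi_1|\le B/\sqrt n\bigr)\ge1/2,\qquad\theta\in\mathcal U.
\end{equation}
There is $c>0$, depending only on $M$ and $B$, such that for all large $n$
\[
\eps+\sup_{\theta\in\mathcal U}P_\theta(L_0>L_1)\ \ge\ c\,n^{-1/2}.
\]
In particular, ordered limits have $\eps\ge cn^{-1/2}$.}

\medskip
See Appendix~\ref{app:two} for the proof. The rate is attained whenever the likelihood limits have their usual $O(n^{-1/2})$ error.

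\paragraph{Remark 2.} Some condition such as (\ref{near}) is needed. Setting all limits to $+\infty$ with probability $\gamma$, and to $-\infty$ otherwise, gives an exact ordered system. Theorem~4 measures how far the condition must be relaxed.

\paragraph{Remark 3.} Theorem~1 covers any repair of QBR or $r^*$ limits that keeps (\ref{near}), such as sorting them. It also covers projections of a confidence region, and quantiles of a single posterior, fiducial or bootstrap distribution for $\theta$, since all of these are ordered.

\paragraph{Example 2.} {\it Normal variance and second moment.} For a $N(\mu,\sigma^2)$ sample, take $\psi_0=\sigma^2$ and $\psi_1=\sigma^2+\mu^2$. Conditions (\ref{regular}) and (\ref{touch}) hold with $\tau=\sigma^2-1$ and $\lambda=\mu$.

\paragraph{Example 3.} {\it Geometric and arithmetic means.} For two exponential or gamma samples of size $n$ with means $\mu_1$ and $\mu_2$, take $\psi_0=\sqrt{\mu_1\mu_2}$ and $\psi_1=(\mu_1+\mu_2)/2$. Put $\mu_1=(1+\tau)e^{\lambda}$ and $\mu_2=(1+\tau)e^{-\lambda}$. Then $\psi_1-\psi_0=(1+\tau)(\cosh\lambda-1)$, and Theorem~1 applies.

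\section{Many parameters of interest and many nuisance parameters}\label{sec:many}

From now on the data are as in Example~1, with $\theta=(\tau,\lambda)\in\mathbb R\times\mathbb R^p$ and $p\ge1$. Let $\mathcal Q_K$ be the set of polynomials $g$ on $\mathbb R^p$ of degree at most two with $\|\nabla^2g\|\le K$. For $g\in\mathcal Q_K$, put
\[
\psi_g=\tau+g(\lambda),\qquad \sigma_g=\sigma_g(\lambda)=(1+|\nabla g(\lambda)|^2)^{1/2}.
\]
In the parameterization $(\psi_g,\lambda)$ this is a normal nonlinear regression model with $p$ nuisance parameters, and the standard error for $\psi_g$ is $\sigma_g/\sqrt n$. We write $L_g$ for the limit. A system is \emph{$B$-tight} if
\[
P_\theta\bigl(|L_g-\psi_g|\le B\sigma_g/\sqrt n\bigr)\ge1/2
\]
for all $\theta$ and all $g$ in the family. For $N\ge2$, define
\[
\rho=K\sqrt{\frac{p\,\min(p,\log N)}{n}}.
\]

\paragraph{Theorem 2.} {\it Let $n,p\ge1$, $N\ge2$ and $K>0$.

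(i) Every family of at most $N$ members of $\mathcal Q_K$ has an ordered system such that
\begin{equation}\label{power}
\sup_{g,\theta}\ \sup_{t\in\mathbb R}\ \bigl|P_\theta(\psi_g+t\sigma_g/\sqrt n\le L_g)-\Phi(u-t)\bigr|\le C\rho,
\end{equation}
where $C$ depends only on $\gamma$. In particular $\eps\le C\rho$, and the system is $(|u|+1)$-tight if $C\rho\le0.09$.

(ii) There is a family of at most $N$ members of $\mathcal Q_K$ for which every ordered $B$-tight system has
\[
\eps\ge c\min(\rho,1),
\]
where $c>0$ depends only on $B$. Its members have the form $g_S(\lambda)=(K'/2)\sum_{i\in S}\lambda_i^2$, with $S\subset\{1,\ldots,p\}$ and $K'=K\min\{1,1/(2\rho)\}$.}

\medskip
The proof is in Appendix~\ref{app:many}. For the lower bound, we describe one distribution of the data in two ways. In the first, the parameter is $\theta$ and the target is a smaller sum. In the second, the parameter is $\theta'$ and the target is a larger sum. On average, the smaller sum at $\theta$ exceeds the larger sum at $\theta'$, and ordered limits cannot be calibrated under both descriptions.

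\paragraph{Remark 4.} Fix $K$. By Theorem~2, every family of size $N$ admits ordered limits with bounded $B$ and vanishing error if and only if $p\min(p,\log N)=o(n)$. Without the order requirement $p=o(n)$ suffices for any $N$, since the limits (\ref{start}) in Appendix~\ref{app:many} have error $O(\sqrt{p/n})$.

\paragraph{Example 4.} {\it Partial sums of squared effects.} Fix $K$, let $p=\lfloor\sqrt n/(2K)\rfloor$, and report all $2^p$ parameters $\tau+(K/2)\sum_{i\in S}\lambda_i^2$. Separate limits have error $O(n^{-1/4})$. For any fixed $B$, the error of ordered $B$-tight limits stays bounded away from zero.

\section{All parameters of bounded curvature}\label{sec:all}

We now consider systems on the whole of $\mathcal Q_K$, jointly measurable in the data and the coefficients of $g$. A sequence of systems is \emph{efficient} if
\[
\sqrt n\,\{L_g-\psi_g(\widehat\theta)\}/\sigma_g\longrightarrow u
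\]
in probability, uniformly in $g$ and $\theta$. This only asks for agreement with the Wald limits to first order.

\paragraph{Theorem 3.} {\it Let $p$ and $K$ possibly depend on $n$, with $Kp/\sqrt n\to0$. Every efficient sequence of ordered systems on $\mathcal Q_K$ satisfies
\[
\eps\ \ge\ \{1+o(1)\}\,\varphi(u)\,\frac{Kp}{2\sqrt n}.
\]
The likelihood limits are efficient and ordered, and they attain this bound.}

\medskip
See Appendix~\ref{app:all} for the proof.

\paragraph{Remark 5.} The factor $Kp/(2\sqrt n)$ equals $\kappa_{1\psi}/\sqrt{\kappa_{2\psi}}$ at $\lambda=0$ in Example~1. It is the standardized bias of the profile score, which the QBR equation subtracts. In the worst case over $\mathcal Q_K$, an efficient ordered method cannot remove any fixed fraction of the error that this bias causes.

\medskip
The last result, proved in Appendix~\ref{app:far}, allows $B$ to grow.

\paragraph{Theorem 4.} {\it Fix $p$, $K$ and $a>1/2$, and let $b_n=\{(2a-1)\log n\}^{1/2}$.

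(i) If ordered $B_n$-tight limits for $\tau$ and $\tau+K\lambda_1^2/2$ have $\eps=O(n^{-a})$, then $\liminf B_n/b_n\ge1$.

(ii) For large $n$ there is a randomized, ordered, $(b_n+2)$-tight system on $\mathcal Q_K$ with $\eps=O(n^{-a})$.}

\medskip
Third-order accuracy is the case $a=3/2$, for which $b_n=(2\log n)^{1/2}$. The system in (ii) shows that the bound is sharp and is not meant for practical use.

\section{Concluding remarks}\label{sec:conclusion}

With a nuisance parameter, the equivariance of higher-order limits cannot in general be strengthened to preservation of order, unless the limits move an unbounded number of standard errors from their targets. In the normal model, the smallest worst-case error of tight ordered limits grows from order $K\sqrt{p/n}$ for two parameters to order $Kp/\sqrt n$ for exponentially many, as long as these quantities are small. For the whole class, the unmodified statistic $r$ is asymptotically minimax among efficient ordered methods.

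The bounds concern one-sided limits, and hence each tail of an interval. They do not bound the error in total two-sided coverage, where the two tail errors may cancel. Theorems 2--4 are proved only for the normal model. The exact constant in general models, and the best constant for a given pair of parameters, remain open.

\appendix

\section{Proof of Theorem 1}\label{app:two}

In this appendix $h=n^{-1/2}$, $T=B+2$, $f_\theta=\exp\ell(\theta)$ and $\delta=\sup_{\mathcal U}P_\theta(L_0>L_1)$. Any randomization is included in the data $y$. Let $G$ be the event $\sup_{\mathcal U}\|\nabla^2\ell\|\le Mn$.

For $j=0,1,2$, let $P_j$ be the joint law of $(\tau,y)$ when $\tau$ is uniform on $J=[-Th,Th]$ and $\lambda=jh$. Put
\[
A=\{L_0<\tau\le L_1\},\qquad S_j=P_j(\tau\le L_1<\psi_1).
\]
The difference $P_j(\tau\le L_1)-P_j(\tau\le L_0)$ equals $P_j(A)-P_j(L_1<\tau\le L_0)$. It is also within $2\eps$ of $S_j$. Hence
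\begin{equation}\label{sandwich}
S_j-2\eps\le P_j(A)\le S_j+2\eps+\delta.
\end{equation}

By (\ref{touch}), $S_0=0$. For fixed $y$, the event defining $S_2$ confines $\tau$ to an interval of length $4Mh^2$. By (\ref{regular}),
\[
\int\sup_{\tau\in J}f_{\tau,2h}(y)\,dy\le1+\int_J\E_{\tau,2h}|\partial\ell/\partial\tau|\,d\tau\le1+2TM.
\]
Therefore $S_2\le C_1h$, with $C_1=2M(1+2TM)/T$.

To bound $S_1$ from below, consider the event
\[
G\cap\{|L_1|\le(B+1)h\}\cap\{|\partial\ell(0,h)/\partial\tau|\le8M\sqrt n\}.
\]
By (\ref{regular})--(\ref{near}) and Markov's inequality, its probability at $\theta=(0,h)$ is at least $1/2-1/8-o(1)\ge1/4$ for large $n$. On this event, Taylor's formula gives
\[
f_{\tau,h}\ge f_{0,h}\exp(-8MT-MT^2/2),\qquad\tau\in J.
\]
Moreover, every $\tau\in(L_1-h^2/M,L_1]$ belongs to $J$ and satisfies $\tau\le L_1<\psi_1(\tau,h)$. Integration over this interval gives $S_1\ge c_1h$, with $c_1=\exp(-8MT-MT^2/2)/(8MT)$.

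Finally, on $G$ we have $2\ell(\tau,h)-\ell(\tau,0)-\ell(\tau,2h)\le M$. For every $s>0$ it follows that
\[
f_{\tau,h}\le e^{M/2}(f_{\tau,0}f_{\tau,2h})^{1/2}\le e^{M/2}(f_{\tau,0}/s+sf_{\tau,2h}).
\]
Integrating over $A\cap G$ and using (\ref{sandwich}), we obtain
\[
c_1h-2\eps\le e^{M/2}\{(s+1/s)(2\eps+\delta)+sC_1h\}+o(h).
\]
The choice $s=c_1e^{-M/2}/(2C_1)$ completes the proof. \hfill$\square$

\section{Proof of Theorem 2}\label{app:many}

In this and the following appendices, we multiply parameters, estimates and limits by $\sqrt n$. This replaces $g(\lambda)$ by $\sqrt n\,g(\lambda/\sqrt n)$ and reduces the problem to $n=1$ with curvature bound
\[
h=K/\sqrt n.
\]
The data are $X_0=\tau+Z_0$ and $X=\lambda+Z$, where $(Z_0,Z)$ is standard normal. The residuals are independent of $(X_0,X)$ and have a known law, so they count as randomization.

\subsection*{Upper bound}

Suppose that
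\begin{equation}\label{form}
L_g-\psi_g=Z_0+\nabla g(\lambda)^\top Z+u\sigma_g+R,
\end{equation}
where, for fixed $\theta$, $R$ is a function of $Z$ alone. If $R=0$, the probability in (\ref{power}) equals $\Phi(u-t)$. Conditioning on $Z$ shows that $R$ changes it by at most $\E|R|$. It is therefore enough to find an ordered system with $\E|R|\le C\rho$. The tightness claim then follows from $\Phi(1)-\Phi(-1)>0.68$.

The likelihood limit equals $X_0+g(X)+u\sigma_g(X)$ plus a function of $X$ bounded by $hu^2/2$. Since $|\sigma_g(X)-\sigma_g(\lambda)|\le h|Z|$, it satisfies (\ref{form}) with
\begin{equation}\label{likR}
\E|R|\le h\,(p/2+|u|\sqrt p+u^2/2).
\end{equation}
This settles the case $\log N\ge p$.

If $\log N<p$, start from the limits
\begin{equation}\label{start}
L^\circ_g=X_0+g(X)-\tfrac12\tr\nabla^2g+u\sigma_g(X).
\end{equation}
They satisfy (\ref{form}) with $\E|R|\le(1+|u|)h\sqrt p$. As is customary in multiple testing, we enforce coherence by taking a maximum over the family:
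\[
L_g=\max_{g'}\{L^\circ_{g'}+\inf(g-g')\}.
\]
This system is ordered, and $L_g-L_g^\circ$ is a nonnegative function of $X$.

Fix $g'$ with $\inf(g-g')>-\infty$, and let $q=g-g'-\inf(g-g')$. This is a nonnegative quadratic, whose Hessian $H$ has eigenvalues in $[0,2h]$. Consequently $q(\lambda)\ge d^2/(4h)$, where $d=|\nabla q(\lambda)|$. Write $\nabla q(\lambda)^\top Z=d\zeta$ with $\zeta$ standard normal, and put $W=\tr H-Z^\top HZ$. Since $|\sigma_g(X)-\sigma_{g'}(X)|\le|\nabla q(X)|\le d+2h|Z|$,
\begin{align*}
L^\circ_{g'}+\inf(g-g')-L^\circ_g
&\le-\frac{d^2}{4h}+d(|\zeta|+|u|)+\frac W2+2h|u||Z|\\
&\le h(|\zeta|+|u|)^2+\frac W2+2h|u||Z|.
\end{align*}

There are at most $N$ pairs $(\zeta,W)$. From $\E e^{\zeta^2/4}=\sqrt2$ and Jensen's inequality, $\E\max\zeta^2\le6\log N$. As in \citet{LM}, the inequality $\log(1+x)\ge x-x^2/2$ for $x\ge0$ gives $\E e^{tW}\le\exp(4t^2h^2p)$ for $t>0$. Hence $\E\max W\le4h\sqrt{p\log N}$, and
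\[
\E(L_g-L_g^\circ)\le h\bigl(12\log N+2u^2+2\sqrt{p\log N}+2|u|\sqrt p\bigr)\le C\rho.
\]
This proves (i).

\subsection*{Lower bound}

Replacing $K$ by $K'$, we may assume $\rho\le1/2$. Then $h\sqrt p\le1$. All functions used below have the form $g_S(\lambda)=(h/2)\sum_{i\in S}\lambda_i^2$.

\paragraph{Step 1: sensitivity of coverage.} Give $\tau$ a standard normal distribution. Condition on $X_0$ and on any variables that are jointly independent of $(\tau,Z_0)$. Then $\tau$ is $N(X_0/2,1/2)$, with density less than one. For functions $T,\Gamma,\Gamma'$ of the conditioning variables,
\begin{equation}\label{slopeup}
|P(\tau\le T+\Gamma)-P(\tau\le T+\Gamma')|\le\E|\Gamma-\Gamma'|.
\end{equation}

Now fix $g=g_S$ and $\lambda$ with $g(\lambda)\le1$, and let $T=L_g-g(\lambda)$. We have $\sigma_g^2=1+2hg(\lambda)<4$, so $|T-\tau|\le2B$ with probability at least $1/2$. Also $P(|\tau-X_0/2|>2)\le1/8$. Thus $|T-X_0/2|\le2B+2$ with probability at least $3/8$. Integrating the conditional density of $\tau$ gives
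\begin{equation}\label{slopelow}
P_\lambda(T<\tau\le T+w)\ge c_0w\quad(0\le w\le1),\qquad c_0=\tfrac15e^{-(2B+3)^2}.
\end{equation}

\paragraph{Step 2: three priors.} For a block of $b$ coordinates, let $\omega=1/(4\sqrt b)$. This is the usual scale for detecting a dense normal signal \citep{IS}. For $j=0,1,2$, let $\pi_j$ be the centered normal prior with covariance $\{j\omega/(1-j\omega)\}I_b$. In particular, $\pi_0$ is the point mass at zero.

Under $\pi_j$, the corresponding block of $X$ has a centered normal density $f_j$ with precision $1-j\omega$. The exponents cancel in $f_1^2/(f_0f_2)$, which equals $\{1+\omega^2/(1-2\omega)\}^{b/2}\le e^{1/16}$. Hence
\begin{equation}\label{three}
f_1\le2\sqrt{f_0f_2}\le f_0/s+sf_2\qquad\text{for every }s>0.
\end{equation}
Let $e_j$ be the mean of the squared norm of the block under $\pi_j$. Then
\[
e_0=0,\qquad \sqrt b/4\le e_1\le\sqrt b/3,\qquad e_2\le4e_1,
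\]
and the second moment of that squared norm is at most $3e_j^2$.

\paragraph{Step 3: two parameters.} Take $b=p$ and the functions $0$ and $g=h|\lambda|^2/2$. Let $P_j$ be the joint law under $\pi_j$, let $A=\{L_0<\tau\le L_g\}$, and put $m=he_1/2\le1/6$. As in (\ref{sandwich}), $P_j(A)$ is within $2\eps$ of $P_j\{T<\tau\le T+g(\lambda)\}$.

Under $\pi_1$ we have $\E[g\,1\{g\le1\}]\ge m-3m^2\ge m/2$. So (\ref{slopeup}) and (\ref{slopelow}) give
\[
P_0(A)\le2\eps,\qquad P_1(A)\ge c_0m/2-2\eps,\qquad P_2(A)\le4m+2\eps.
\]
The conditional probability of $A$ given $X$ does not depend on $j$. Thus (\ref{three}) implies $P_1(A)\le P_0(A)/s+sP_2(A)$. With $s=c_0/16$, we obtain
\begin{equation}\label{pair}
\eps\ge c\,h\sqrt p,
\end{equation}
where $c$ depends only on $B$.

\paragraph{Step 4: a coupling on three blocks.} Now let $b$ be arbitrary and $s=1/16$. Define two priors on a block,
\[
\pi^-=\frac{\pi_0+s^2\pi_2}{1+s^2},\qquad \pi^+=\frac{\pi_0+s\pi_1+s^2\pi_2}{1+s+s^2}.
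\]
Denote their data densities by $f^\pm$ and their mean squared norms by $e^\pm$. By (\ref{three}), the ratio $f^+/f^-$ lies between $v$ and $2v$, where $v=(1+s^2)/(1+s+s^2)$. Also,
\begin{equation}\label{gap}
e^+\le(s+4s^2)e_1\le\frac{e_1}{12},\qquad
e^+-2e^-\ge\Bigl(\frac{s}{1+s+s^2}-8s^2\Bigr)e_1\ge\frac{e_1}{40}.
\end{equation}

Consider a group of three blocks, with data $x=(x_1,x_2,x_3)$. Let $\Pi_i$ be the product prior that uses $\pi^+$ on block $i$ and $\pi^-$ on the other two. Its data density is
\[
F_i(x)=f^-(x_1)f^-(x_2)f^-(x_3)\,\frac{f^+(x_i)}{f^-(x_i)}.
\]
The bounds on $f^+/f^-$ imply that each $F_i$ is at most the sum of the other two. For $i\ne j$, with $l$ the remaining index, we may therefore define
\[
w_{ij}(x)=\{F_i(x)+F_j(x)-F_l(x)\}/6\ \ge0.
\]
These functions satisfy $\sum_{j\ne i}w_{ij}=F_i/3$ and $\sum_{i\ne j}w_{ij}=F_j/3$.

Draw $(i,j,x)$ with density $w_{ij}(x)$. Given these, draw $\lambda$ from the posterior for $x$ under $\Pi_i$, and $\lambda'$ from the posterior for $x$ under $\Pi_j$. The two marginal identities show that:
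\begin{itemize}
\item given $i$, $\lambda$ has law $\Pi_i$, and given $(i,\lambda)$, $x$ is $N(\lambda,I)$;
\item given $j$, $\lambda'$ has law $\Pi_j$, and given $(j,\lambda')$, $x$ is $N(\lambda',I)$.
\end{itemize}
Call block $i$ the \emph{small set}, and the union of the two blocks other than $j$ the \emph{large set}. Since $i\ne j$, the small set is contained in the large set.

Consider the squared norm of $\lambda$ on the small set minus that of $\lambda'$ on the large set. Its mean is $e^+-2e^-$. Its standard deviation is at most $3\sqrt{48}\,e_1\le21e_1$.

\paragraph{Step 5: independent groups.} Let $k=\lfloor\min(p,\log N)/3\rfloor$, and suppose $k\ge1$. Put $b=\lfloor p/(3k)\rfloor$ and apply Step~4 independently to $k$ groups of three blocks. On unused coordinates, take $\lambda=\lambda'=0$ and standard normal data. Generate $(\tau,Z_0)$ independently, as in Step~1.

Let $S\subset S'$ be the unions of the small sets and of the large sets, and write $g=g_S$ and $g'=g_{S'}$. Each has $3^k$ possible values. Our family consists of all these values and the two functions of Step~3. Its size is at most $2\cdot3^k+2\le e^{3k}\le N$. If $k=0$, we use only the functions of Step~3.

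Let $\Gamma=g(\lambda)-g'(\lambda')$ and $\mu=\E\Gamma$. Since $\rho/6\le hk\sqrt b\le\rho/3$, (\ref{gap}) and independence of the groups give
\[
\mu\ge\frac{hke_1}{80}\ge\frac{\rho}{1920},\qquad
\mu\le\E g(\lambda)\le\frac{hke_1}{24}\le\frac12,\qquad
\E|\Gamma-\mu|\le\frac{840\,\mu}{\sqrt k}.
\]
In particular, $P\{g(\lambda)\le1\}\ge1/2$.

Given $(g,\tau,\lambda)$, the data follow the model at $(\tau,\lambda)$. Given $(g',\tau,\lambda')$, they follow the model at $(\tau,\lambda')$. Both coverage probabilities are therefore within $\eps$ of $\gamma$. Put $T=L_g-g(\lambda)$. Using $L_g\le L_{g'}$, then (\ref{slopeup}), and then (\ref{slopelow}) conditionally on $(g,\lambda)$, we find
\begin{align*}
2\eps&\ge P\{\tau+g'(\lambda')\le L_{g'}\}-P\{\tau+g(\lambda)\le L_g\}\\
&\ge P(\tau\le T+\Gamma)-P(\tau\le T)\\
&\ge P(T<\tau\le T+\mu)-\E|\Gamma-\mu|\ \ge\ \mu\,(c_0/2-840/\sqrt k).
\end{align*}
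This proves (ii) when $k\ge(3360/c_0)^2$. For smaller $k$, $\rho$ is at most a multiple of $h\sqrt p$ depending only on $B$, and (\ref{pair}) applies. \hfill$\square$

\section{Proof of Theorem 3}\label{app:all}

We keep the scaling of Appendix~\ref{app:many}, so that $hp\to0$.

\subsection*{Lower bound}

Let $\lambda$ and $\lambda'$ be independent $N_p(0,I)$ vectors, and let $X=\lambda+\lambda'$. Either vector may be regarded as the parameter and the other as the noise. Independently, let $\tau$ and $\xi$ be independent $N(0,M)$ variables, and let $X_0=\tau+Z_0$. Define two members of $\mathcal Q_h$ by
\begin{align*}
g(z)&=-h|z|^2/2+2h\lambda^\top z+\xi,\\
g'(z)&=g(z)+h|z-X|^2=h|z|^2/2-2h\lambda'^\top z+\xi',
\end{align*}
where $\xi'=\xi+h|X|^2$. Then $g\le g'$.

Given $(\tau,\lambda,\xi)$, the function $g$ is fixed and the data follow the model at $(\tau,\lambda)$. Hence $P\{\tau+g(\lambda)\le L_g\}\ge\gamma-\eps$. As $M\to\infty$, the total variation distance between the laws of $(\lambda,\lambda',\xi')$ and $(\lambda,\lambda',\xi)$ tends to zero. The same reasoning then gives
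\[
P\{\tau+g'(\lambda')\le L_{g'}\}\le\gamma+\eps+\eta_M.
\]
Here and below, $\eta_M$ denotes a term that tends to zero as $M\to\infty$ for fixed $h$ and $p$, uniformly over systems.

Put $D=L_g-X_0-g(\lambda)$ and
\[
\Gamma=g(\lambda)-g'(\lambda')=h\bigl(|\lambda|^2/2+|\lambda'|^2/2-2\lambda^\top\lambda'\bigr).
\]
We have $\E\Gamma=hp$ and $\E\Gamma^2=h^2(p^2+5p)\le6h^2p^2$. The normal pair $(X_0,Z_0)$ has correlation $(M+1)^{-1/2}$, so its law is within $\eta_M$ of the product of its marginals. The variables $D$ and $\Gamma$ involve $(\tau,Z_0)$ only through $X_0$. Since $L_g\le L_{g'}$,
\begin{align*}
2\eps&\ge P(-Z_0\le D+\Gamma)-P(-Z_0\le D)-\eta_M\\
&\ge\E\{\Phi(D+\Gamma)-\Phi(D)\}-\eta_M\ \ge\ \E\{\varphi(D)\Gamma\}-\E\Gamma^2-\eta_M.
\end{align*}

For each $n$, choose $M$ so that the last term is at most $(hp)^2$ in absolute value. In probability,
\[
g(X)-g(\lambda)=h\lambda^\top\lambda'-h|\lambda'|^2/2\to0,\qquad \sigma_g^2=1+h^2|\lambda|^2\to1.
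\]
Efficiency therefore gives $D\to u$ in probability. By the Cauchy--Schwarz inequality, $\E\{\varphi(D)\Gamma\}=\varphi(u)hp+o(hp)$. This proves the lower bound.

\subsection*{Upper bound}

Fix $g$ and $\theta$, and let $e$ be the unit vector along $\nabla\psi_g(\theta)$. For every $t\in\mathbb R^{p+1}$,
\[
|\psi_g(t)-\psi_g(\theta)-\sigma_ge^\top(t-\theta)|\le h|t-\theta|^2/2,\qquad\sigma_g\ge1.
\]
Thus $\{t:\psi_g(t)\ge\psi_g(\theta)\}$ contains the closed ball of radius $1/h$ about $\theta+e/h$. It is disjoint from the open ball of the same radius about $\theta-e/h$.

Write $\zeta=e^\top(\widehat\theta-\theta)$ and $Q=|\widehat\theta-\theta|^2-\zeta^2$. These are independent $N(0,1)$ and $\chi_p^2$ variables. For either sign of $u$, the likelihood limit satisfies
\[
\sqrt{(1/h-\zeta)^2+Q}\le1/h+u\ \Longrightarrow\ \psi_g(\theta)\le L_g\ \Longrightarrow\ \sqrt{(1/h+\zeta)^2+Q}\ge1/h-u.
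\]
If $h<1$ and $|\zeta|\le h^{-1/2}$, then
\[
\sqrt{(1/h\pm\zeta)^2+Q}\le1/h\pm\zeta+V,\qquad V=\frac{hQ}{2(1-\sqrt h)}.
\]
Hence, for all $g$, $\theta$ and $u$,
\begin{equation}\label{balls}
\E\Phi(u-V)-2\Phi(-h^{-1/2})\le P_\theta(\psi_g\le L_g)\le\E\Phi(u+V)+2\Phi(-h^{-1/2}).
\end{equation}
Now $\E V=\{1+o(1)\}hp/2$, $\E V^2=O(h^2p^2)$ and $\Phi(-h^{-1/2})=o(h)$. This gives the stated error. Efficiency follows from
\[
|L_g-\psi_g(\widehat\theta)-u\sigma_g|\le h|u||Z|+hu^2/2.
\]
\hfill$\square$

\section{Proof of Theorem 4}\label{app:far}

(i) We use a change of measure in the manner of \citet{BL}. It suffices to consider subsequences on which $B=B_n\le b_n$. Call the two limits $L_0$ and $L_1$, and let $A_\tau=\{L_0<\tau\le L_1\}$. At $\lambda=0$ both parameters equal $\tau$, so $P_{\tau,0}(A_\tau)\le2\eps$.

Let $v=(1,0,\ldots,0)^\top$ and $0<\eta<1$. The likelihood ratio of $(\tau,v)$ to $(\tau,0)$ has finite moments of all orders, free of $\tau$ and $n$. H\"older's inequality gives $P_{\tau,v}(A_\tau)\le C_\eta\eps^{1-\eta}$. As in (\ref{sandwich}), it follows that
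\[
P_{\tau,v}(\tau\le L_1<\tau+h/2)\le(C_\eta+2)\eps^{1-\eta}.
\]

Integrate this over $|\tau|\le B+2$. At $(0,v)$ and for large $n$, the event $\{|L_1|\le B+1,\ |X_0|\le2\}$ has probability at least $1/4$. On this event the interval $(L_1-h/2,L_1]$ lies in the range of integration, and the likelihood ratio $\varphi(X_0-\tau)/\varphi(X_0)$ is at least $e^{-(B+4)^2/2}$ there. Thus
\[
\frac h8\,e^{-(B+4)^2/2}\le2(B+2)(C_\eta+2)\eps^{1-\eta}.
\]
This yields $(B+4)^2\ge\{2a(1-\eta)-1-o(1)\}\log n$. Letting $\eta\to0$ proves (i).

\medskip
(ii) For large $n$, choose $w\in(0,1)$ such that $w\Phi(b_n)+(1-w)\Phi(-b_n)=\gamma$. Toss one coin for the whole system. With probability $w$, use the likelihood limits with $u$ replaced by $b_n$; otherwise use those with $u$ replaced by $-b_n$. The system is ordered. By (\ref{form}) and (\ref{likR}), it is $(b_n+2)$-tight for large $n$.

Since $\varphi(b_n+x)\le\varphi(b_n)e^{b_n|x|}$, (\ref{balls}) gives
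\[
\eps\le\varphi(b_n)\,\E(Ve^{b_nV})+2\Phi(-h^{-1/2})=O\{h\varphi(b_n)\}=O(n^{-a}).
\]
\hfill$\square$

\small
\begin{thebibliography}{99}
\bibitem[Barndorff-Nielsen(1986)]{BN} Barndorff-Nielsen, O.E. (1986). Inference on full or partial parameters based on the standardized signed log likelihood ratio. {\it Biometrika} 73, 307--322.
\bibitem[Bartlett(1953)]{Bartlett} Bartlett, M.S. (1953). Approximate confidence intervals. {\it Biometrika} 40, 12--19.
\bibitem[Bei and Navjeevan(2026)]{Bei} Bei, X., Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.
\bibitem[Bickel and Patriota(2019)]{BP} Bickel, D.R., Patriota, A.G. (2019). Self-consistent confidence sets and tests of composite hypotheses applicable to restricted parameters. {\it Bernoulli} 25, 47--74.
\bibitem[Brown and Low(1996)]{BL} Brown, L.D., Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. {\it Ann. Statist.} 24, 2524--2535.
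\bibitem[DiCiccio et al.(2015)]{DKY} DiCiccio, T.J., Kuffner, T.A., Young, G.A. (2015). Quantifying nuisance parameter effects via decompositions of asymptotic refinements for likelihood-based statistics. arXiv:1503.05900.
\bibitem[Efron(1985)]{Efron} Efron, B. (1985). Bootstrap confidence intervals for a class of parametric problems. {\it Biometrika} 72, 45--58.
\bibitem[Efron and Tibshirani(1998)]{ET} Efron, B., Tibshirani, R. (1998). The problem of regions. {\it Ann. Statist.} 26, 1687--1718.
\bibitem[Gabriel(1969)]{Gabriel} Gabriel, K.R. (1969). Simultaneous test procedures: some theory of multiple comparisons. {\it Ann. Math. Statist.} 40, 224--250.
\bibitem[Hirano and Porter(2012)]{HP} Hirano, K., Porter, J.R. (2012). Impossibility results for nondifferentiable functionals. {\it Econometrica} 80, 1769--1790.
\bibitem[Ingster and Suslina(2003)]{IS} Ingster, Yu.I., Suslina, I.A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.
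\bibitem[Izbicki and Esteves(2015)]{IE} Izbicki, R., Esteves, L.G. (2015). Logical consistency in simultaneous statistical test procedures. {\it Logic J. IGPL} 23, 732--758.
\bibitem[LaMotte(1973)]{LaMotte} LaMotte, L.R. (1973). On non-negative quadratic unbiased estimation of variance components. {\it J. Amer. Statist. Assoc.} 68, 728--730.
\bibitem[Laurent and Massart(2000)]{LM} Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.} 28, 1302--1338.
\bibitem[Perlman and Wu(1999)]{PW99} Perlman, M.D., Wu, L. (1999). The emperor's new tests. {\it Statist. Sci.} 14, 355--369.
\bibitem[Perlman and Wu(2003)]{PW03} Perlman, M.D., Wu, L. (2003). On the validity of the likelihood ratio and maximum likelihood methods. {\it J. Statist. Plann. Inference} 117, 59--81.
\bibitem[Pinheiro et al.(2018)]{PFM} Pinheiro, E.C., Ferrari, S.L.P., Medeiros, F.M.C. (2018). Higher-order approximate confidence intervals. arXiv:1811.11031.
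\bibitem[Schervish(1996)]{Schervish} Schervish, M.J. (1996). P values: what they are and what they are not. {\it Amer. Statist.} 50, 203--206.
\bibitem[Tang and Reid(2020)]{TR} Tang, Y., Reid, N. (2020). Modified likelihood root in high dimensions. {\it J. R. Statist. Soc. B} 82, 1349--1369.
\end{thebibliography}

\end{document}
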